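\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\ceta}{c_{\eta}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\title{Why do Wide Networks Learn XOR Detection?\\ A Short Proof via Two Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The XOR detection problem of Brutzkus and Globerson is a setting where a wide
convolutional network provably generalizes better than a narrow one. Their main
theorem says that gradient descent on the wide network recovers the target
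function, and its proof takes eighteen lemmas and three propositions. In this
work we prove it with three lemmas and one proposition, all short and elementary.
Training is described by two integer counters, and a single monotone quantity
shows that badly initialized filters never grow. We obtain the full theorem with
better constants and a failure probability that is exponentially small in the
width. The lower bound for narrow networks and the sample complexity gap follow
in a few more lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two neural networks that fit the same training set can have very different test
errors, and in practice the larger one often does better. \citet{bg19} proved
such a separation for a task they named XOR detection (XORD). Their main result,
Theorem~6.3, concerns a convolutional network with max-pooling and $2k$ filters.
For $k\ge120$, and training points that contain every pattern their label allows,
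gradient descent is likely to reach a global minimum that is correct on all
inputs. For $k=2$ it is likely to reach one that is not.

The intuition they give is simple. A wide network starts with filters near every
pattern (\emph{exploration}), and training pulls these filters toward their
patterns (\emph{clustering}). The proof, however, is long. The obstacle is that
about half of the filters that vote for the positive class start near a
\emph{negative} pattern. Positive training points contain these patterns too, so
such filters can grow and might spoil the classifier. The original proof controls
them indirectly. It splits training into phases, bounds several partial sums of
the output in each phase, and deduces that there are few harmful iterations.

Here we control them directly. Let $D_t$ be the number of updates caused by the
negative class before time $t$, minus the number caused by the positive class.
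The harmful filters can grow large only through repeated decreases of $D_t$. We
observe that the output on a positive training point, plus a fixed multiple of
$D_t$, is nondecreasing. Now $D_t$ rises only when the positive class has its
margin. Whenever $D_t$ returns to a level from which it rose, the margin is
therefore met again, and $D_t$ cannot fall further. So it never falls twice
without rising in between, and the harmful filters stay within two steps of their
initial values. Convergence, generalization and clustering are then read off from
a few linear inequalities.

The proof is self-contained. Its only outside ingredients are Hoeffding's
inequality and the Gaussian tail bound.

\section{Related Work}
\label{sec:related}

The closest work is \citet{bg19}, whose Appendix~E is the only earlier proof of
the theorem that we know of.\footnote{We use the numbering of the arXiv version
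that carries the conference title.} We use none of its lemmas, but we keep several
of its ideas. These are to group filters by their best pattern at initialization,
to note that filters in a group move together in integer steps, and to isolate the
useful filters by subtracting the outputs on the two classes. In particular, most
of our Lemma~\ref{lem:dynamics} has a counterpart in their Lemmas E.5--E.7, E.20
and E.21. The four ways in which a small network fails, and the passage to sample
complexity, are also theirs. The new ingredients are the nonnegative counter $D_t$
and the monotonicity argument of Lemma~\ref{lem:unlucky}. They remove the need for
the phase analysis in their Lemmas E.11--E.13, E.16 and E.17.

Later work treats different models. \citet{bg20} analyze layerwise training of
max-pooling networks on orthogonal patterns, and we borrow the term ``lucky
filter'' from them. \citet{frei22}, \citet{glasgow23} and \citet{braun26} study
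two-layer networks without pooling on high dimensional XOR distributions. These
results do not cover XORD.

\section{The XORD Problem}
\label{sec:problem}

We recall the setting of \citet{bg19}. There are four \emph{patterns},
$\pp_1=(1,1)$, $\pp_2=(1,-1)$, $\pp_3=-\pp_1$ and $\pp_4=-\pp_2$. An input
$\xx=(\xx_1,\dots,\xx_d)\in\{\pm1\}^{2d}$ is a list of $d\ge4$ patterns, and
$P_{\xx}$ is the set of $i$ such that $\pp_i$ occurs in it.

\paragraph{\underline{Neural Architecture:}}
The parameters $W$ are $2k$ filters $\ww^{(j)},\uu^{(j)}\in\mathbb{R}^2$. With
$\sigma(z)=\max\{0,z\}$, the output is
\[
N_W(\xx)=\sum_{j=1}^k\Big[\max_l\sigma\big(\ww^{(j)}\cdot\xx_l\big)
-\max_l\sigma\big(\uu^{(j)}\cdot\xx_l\big)\Big].
\]

\paragraph{\underline{Data Generating Distribution:}}
The label is $f^*(\xx)=1$ if $P_{\xx}$ meets $\{1,3\}$, and $f^*(\xx)=-1$
otherwise. The network \emph{recovers} $f^*$ if $\sign N_W(\xx)=f^*(\xx)$ for all
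$\xx\in\{\pm1\}^{2d}$. An output of zero counts as an error. Given a distribution
$\mathcal{D}$ on inputs, the training set consists of $m$ IID positive points
$S_+$ and $m$ IID negative points $S_-$, drawn independently from $\mathcal{D}$
conditioned on the label.

\begin{definition}[\textbf{Diverse Points}]
A point is \emph{diverse} if $P_{\xx}=\{1,2,3,4\}$ or $P_{\xx}=\{2,4\}$. A
training set is diverse if all of its points are.
\end{definition}

\paragraph{\underline{Training Algorithm:}}
For a margin $\gamma\ge1$, the loss is
\[
\ell(W)=\frac1m\sum_{\xx\in S_+}\max\{\gamma-N_W(\xx),0\}
+\frac1m\sum_{\xx\in S_-}\max\{1+N_W(\xx),0\}.
\]
Gradient descent sets $W_{t+1}=W_t-\eta\nabla\ell(W_t)$, where a term of the loss
that equals zero contributes no gradient. Throughout, $\eta=\ceta/k$, and the
entries of $W_0$ are IID centered Gaussians with standard deviation
$0<\sigma_g\le\ceta/(16k^{3/2})$.

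\paragraph{\underline{Notations:}}
Define
\begin{align*}
W_0^+(i)&=\big\{j\mid \ww_0^{(j)}\cdot\pp_i>\ww_0^{(j)}\cdot\pp_l
\text{ for all } l\ne i\big\}, & \rho_i&=|W_0^+(i)|/k, & i&\in\{1,3\},\\
U_0^-(i)&=\big\{j\mid \uu_0^{(j)}\cdot\pp_i>0\big\},
& \rho_i&=|U_0^-(i)|/k, & i&\in\{2,4\}.
\end{align*}
The filter $\ww^{(j)}$ is \emph{lucky} if $j\in W_0^+(1)\cup W_0^+(3)$, and
\emph{unlucky} otherwise. The fraction of $\ww$ filters that are lucky is
$\rho=\rho_1+\rho_3$.

\section{XORD on Diverse Sets}
\label{sec:diverse}

In this section we write gradient descent in coordinates where all steps are
integers. Express each filter as
\[
\vv=\eta\,(a\,\pp_1+b\,\pp_2),
\]
and let $(a_t,b_t)$ be its coordinates at time $t$. Its inner products with
$\pp_1,\dots,\pp_4$ are $2\eta$ times $a,b,-a,-b$. Thus a $\ww$ filter is lucky
exactly when $|a_0|>|b_0|$. Call $\max_l\sigma(\vv\cdot\xx_l)/(2\eta)$ the
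\emph{response} of the filter to $\xx$. Setting $L=1/(2\ceta)$ and
$F_t=L\,N_{W_t}$, we have
\begin{equation}
\label{eq:F}
F_t(\xx)=(\text{average response of the $\ww$ filters})
-(\text{average response of the $\uu$ filters}).
\end{equation}

The response to any positive diverse point $\xx^+$ is $\max\{|a|,|b|\}$, and the
response to any negative diverse point $\xx^-$ is $|b|$. A diverse training set
therefore has the same loss function as the pair $\xx^+,\xx^-$. Its two terms are
active according to the indicators
\[
\alpha_t=\mathbf{1}\big[F_t(\xx^+)<\gamma L\big],\qquad
\beta_t=\mathbf{1}\big[F_t(\xx^-)>-L\big].
\]
An active term adds to each filter, or subtracts from it, $\eta$ times the pattern
that attains the maximum. With $s=1$ for a $\ww$ filter and $s=-1$ for a $\uu$
filter, this reads
\begin{align}
a_{t+1}&=a_t+s\alpha_t\sign a_t, & b_{t+1}&=b_t-s\beta_t\sign b_t
&&\text{if }|a_t|>|b_t|,\label{eq:ruleA}\\
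a_{t+1}&=a_t, & b_{t+1}&=b_t+s(\alpha_t-\beta_t)\sign b_t
&&\text{if }|a_t|<|b_t|.\label{eq:ruleB}
\end{align}

Call the initialization \emph{small} if every filter has
$|a_0|,|b_0|\in(0,\frac12)$ and $|a_0|\ne|b_0|$. Then none of $a_0$, $b_0$,
$a_0\pm b_0$ is an integer. Since the steps are integers, no coordinate ever
vanishes and no tie $|a_t|=|b_t|$ ever occurs. So Eq.~\ref{eq:ruleA} and
Eq.~\ref{eq:ruleB} describe the whole run. We follow it using two counters,
\[
A_t=\sum_{r<t}\alpha_r,\qquad D_t=\sum_{r<t}(\beta_r-\alpha_r).
\]

\section{XORD Theoretical Analysis}
\label{sec:analysis}

We treat wide networks in Sec.~\ref{sec:large} and the case $k=2$ in
Sec.~\ref{sec:small}. In both, the training set is assumed to be diverse.
Sec.~\ref{sec:gap} turns to random training sets. All proofs are in the
appendices.

\subsection{Overparameterized Network}
\label{sec:large}

Width and randomness enter only through the first lemma.

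\begin{lem}
\label{lem:init}
\textbf{Exploration.} The initialization is small with probability at least
$1-8ke^{-64k}$. With probability at least $1-6e^{-k/15}$, it is small and also
satisfies $\rho,\rho_2,\rho_4\ge\frac14$ and $\rho_1,\rho_3\ge\frac{\rho}{8}$.
\end{lem}

The next three statements are deterministic and hold for every $k$. In them we
assume a small initialization, $\gamma\ge1$ and $\ceta\le\frac14$, so that
$L\ge2$. First, the lucky filters follow $A_t$ and the $\uu$ filters follow $D_t$.

\begin{lem}
\label{lem:dynamics}
\textbf{Clustering Dynamics.} We have $A_1=1$ and $D_1=0$, and for all $t\ge1$:
\begin{enumerate}
\item Every lucky filter has $a_t=(|a_0|+A_t)\sign a_0$ and $|b_t|<1<|a_t|$.
\item Every unlucky filter has $a_t=a_0$ and $|a_t|<|b_t|$.
\item $D_t\ge0$, and every $\uu$ filter has $a_t=a_1$ and
$b_t=(|b_1|+D_t)\sign b_0$. Here $|a_1|<1$ and $|a_1|<|b_1|<2$.
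\end{enumerate}
\end{lem}

This leaves the $b$ coordinate of the unlucky filters. The next lemma is the key
step. It comes from the fact that $F_t(\xx^+)+2D_t$ is nondecreasing for $t\ge1$.

\begin{lem}
\label{lem:unlucky}
\textbf{Unlucky Filters Stay Small.} Every unlucky filter has $|b_t|<2$ for all
$t$.
\end{lem}

Up to bounded errors, the two lemmas give $F_t(\xx^-)\approx-D_t$ and
$F_t(\xx^+)\approx\rho A_t-D_t$. This determines when and where training stops.

\begin{prop}
\label{prop:conv}
\textbf{Convergence.} Suppose $\rho>0$, and let $K=((\gamma+1)L+5)/\rho$. For
every $T\ge3K$,
\[
\ell(W_T)=0,\qquad L-2<D_T<L+3,\qquad \rho A_T>(\gamma+1)L-1.
\]
\end{prop}

Combining these estimates with Lemma~\ref{lem:init} gives the main theorem.

\begin{thm}
\label{thm:main}
Let $\gamma\ge8$ and $\ceta\le\frac1{82}$. With probability at least
$1-6e^{-k/15}$, the following hold for every $T\ge7(\gamma+1)/\ceta$.
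\begin{enumerate}
\item $W_T$ is a global minimum of $\ell$, and $N_{W_T}$ recovers $f^*$.
\item For $i\in\{1,3\}$ and $j\in W_0^+(i)$, the angle between $\ww_T^{(j)}$ and
$\pp_i$ is at most $2\ceta/\gamma$.
\item For $i\in\{2,4\}$ and $j\in U_0^-(i)$, the angle between $\uu_T^{(j)}$ and
$\pp_i$ is at most $3\ceta$.
\end{enumerate}
\end{thm}

This contains Theorem~6.3 of \citet{bg19}. That theorem assumes $k\ge120$,
$\gamma\ge8$, $\ceta\le\frac1{410}$ and $T\ge28(\gamma+1+8\ceta)/\ceta$, which
imply our hypotheses. It asserts item~1, and item~2 with the angle
$\arccos\frac{\gamma-1-2\ceta}{\gamma-1+\ceta}$, with probability at least
$1-c-16e^{-8}$ for a negligible constant $c\le10^{-10}$. For $k\ge120$ our
probability is at least $1-6e^{-8}$. Our angle is no larger than theirs, because
\[
\cos\frac{2\ceta}{\gamma}\ \ge\ 1-\frac{2\ceta}{\gamma}
\ \ge\ 1-\frac{3\ceta}{\gamma-1+\ceta}
\ =\ \frac{\gamma-1-2\ceta}{\gamma-1+\ceta}.
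\]
Item~3 is an additional conclusion.

\subsection{Small Network}
\label{sec:small}

Proposition~\ref{prop:conv} shows that one lucky filter is enough to fit the
training set. Recovering $f^*$ requires all four $\rho_i$ to be positive, and for
$k=2$ this is unlikely. We obtain Theorem~6.4 of \citet{bg19}, which they prove
for $\ceta\le\frac1{41}$. From here on let $c=16e^{-128}$ and
$\mathcal{Q}=\big\{\{2\},\{4\},\{1,2,4\},\{2,3,4\}\big\}$.

\begin{thm}
\label{thm:small}
Let $k=2$, $\gamma\ge1$ and $\ceta\le\frac14$. With probability at least
$(1-c)\frac{33}{48}$, gradient descent stops at a global minimum which, for some
$Q\in\mathcal{Q}$, misclassifies every $\xx$ with $P_{\xx}=Q$.
\end{thm}

\subsection{A Sample Complexity Gap}
\label{sec:gap}

For completeness we also derive their Theorem~6.5. Let $p_+$ and $p_-$ be the
probabilities that a random positive point and a random negative point are
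diverse, and let $p^*=\min_{Q\in\mathcal{Q}}\mathbb{P}_{\mathcal{D}}[P_{\xx}=Q]$.
Consider the least sample size $2m$ for which gradient descent ends with test
error at most $\epsilon$ with probability at least $1-\delta$. Denote it by
$m_1(\epsilon,\delta)$ for a given $k\ge120$, and by $m_2(\epsilon,\delta)$ for
$k=2$.

\begin{thm}
\label{thm:gap}
Let $\gamma\ge8$, $\ceta\le\frac1{82}$ and $0<p_+p_-<1$. If $0\le\epsilon<p^*$ and
$\delta\ge1-p_+p_-(1-6e^{-8})$, then
\[
m_1(\epsilon,\delta)\le2,\qquad
m_2(\epsilon,\delta)\ge\frac{2\log\frac{48\delta}{33(1-c)}}{\log(p_+p_-)}.
\]
\end{thm}

\section{Conclusions}

On a diverse training set, gradient descent for XORD is governed by two counters,
in the same way at every width. Lucky filters follow one counter, the $\uu$
filters follow the other, and the remaining filters stay near the origin. Width
matters only through the proportions $\rho_1,\dots,\rho_4$ drawn at
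initialization. Like the original proof, ours relies on diversity. It would be
interesting to find a similar monotone quantity for other training sets.

\appendix

\section{Proof of Theorem \ref{thm:main}}

We prove the three lemmas and the proposition in order, and then the theorem.

\subsection{Initialization Guarantees}

\begin{proof}[Proof of Lemma \ref{lem:init}]
The $4k$ initial coordinates are IID centered Gaussians with variance
$\tau^2=\sigma_g^2/(2\eta^2)\le1/(512k)$. Apply the tail bound
$\mathbb{P}[|Z|\ge z]\le2e^{-z^2/(2\tau^2)}$ to each with $z=\frac12$. Since zeros
and ties have probability $0$, the first claim follows.

An average of $k$ IID variables with values in an interval of length $h$ falls
more than $\lambda$ below its mean with probability at most
$e^{-2k\lambda^2/h^2}$ \citep{hoeffding63}. Each of $\rho,\rho_2,\rho_4$ is an
average of fair bits, so it is below $\frac14$ with probability at most
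$e^{-k/8}$. For $i\in\{1,3\}$, the quantity $8\rho_i-\rho$ is an average of
variables that equal $7,-1,0$ with probabilities $\frac14,\frac14,\frac12$. Its
mean is $\frac32$, so it is negative with probability at most $e^{-9k/128}$. Each
of these five bounds, as well as $8ke^{-64k}$, is at most $e^{-k/15}$.
\end{proof}

\subsection{Clustering Dynamics}

\begin{proof}[Proof of Lemma \ref{lem:dynamics}]
All initial responses lie in $[0,\frac12)$, so $|F_0|<\frac12$ and
$\alpha_0=\beta_0=1$. Hence $A_1=1$ and $D_1=0$. Each item is proved by induction
on $t$.
\begin{enumerate}
\item Eq.~\ref{eq:ruleA} moves $a$ away from zero by $\alpha_t$, and replaces
$|b|$ by $|b|$ or $1-|b|$. So $|b|<1<|a|$ from time $1$ on, and
Eq.~\ref{eq:ruleA} continues to apply.

\item Eq.~\ref{eq:ruleB} fixes $a$ and keeps $b$ in $b_0+\mathbb{Z}$. As
$|b_0|<\frac12$, this gives $|b|\ge|b_0|>|a|$, and Eq.~\ref{eq:ruleB} continues to
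apply.

\item If $|a_0|<|b_0|$, the first step leaves the filter unchanged. Otherwise it
gives $|a_1|=1-|a_0|$ and $b_1=b_0+\sign b_0$. In both cases the claim holds at
$t=1$. If it holds at $t$, then $|b_t|\ge|b_1|>|a_t|$ and $\sign b_t=\sign b_0$,
so Eq.~\ref{eq:ruleB} gives the formulas at $t+1$. It remains to check
$D_{t+1}\ge0$, which is clear unless $D_t=0$. In that case every $\uu$ filter has
response below $2$. Hence $F_t(\xx^-)>-2\ge-L$, so $\beta_t=1$ and
$D_{t+1}\ge0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Bounding the Unlucky Filters}

\begin{proof}[Proof of Lemma \ref{lem:unlucky}]
Consider the responses to $\xx^+$ during a step $t\ge1$. By
Lemma~\ref{lem:dynamics} and Eq.~\ref{eq:ruleB}, the response of a lucky filter
changes by $\alpha_t$, and that of an unlucky filter goes from $|b_t|$ to
\begin{equation}
\label{eq:reflect}
|b_{t+1}|=\big|\,|b_t|+\alpha_t-\beta_t\,\big|.
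\end{equation}
In both cases the increment is at least $\alpha_t-\beta_t$. For a $\uu$ filter the
increment is exactly $\beta_t-\alpha_t$. By Eq.~\ref{eq:F},
\begin{equation}
\label{eq:monotone}
F_t(\xx^+)+2D_t\quad\text{is nondecreasing for }t\ge1.
\end{equation}

List the steps at which $D$ changes, calling each an \emph{up} or a \emph{down}.
We claim that in this list every down comes directly after an up. The list cannot
begin with a down, since $D_0=D_1=0$ and $D\ge0$. So if the claim fails, its first
failure ends three consecutive entries up, down, down. Let $r\ge1$ and $t$ be the
times of the first and last of these. Then $D_r=D_t$, $\alpha_r=0$ and
$\alpha_t=1$. Eq.~\ref{eq:monotone} gives the contradiction
\[
\gamma L\le F_r(\xx^+)\le F_t(\xx^+)<\gamma L.
\]

By Eq.~\ref{eq:reflect}, the value $|b|$ of an unlucky filter changes only at ups
and downs, and it starts below $\frac12$. An up takes a value in $(0,2)$ to a
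value below $1$. A down adds $1$, but only to a value just produced by an up.
Hence $|b|<2$ at all times.
\end{proof}

\subsection{Optimization}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Let $t\ge1$. By Lemmas \ref{lem:dynamics} and \ref{lem:unlucky}, every $\ww$
filter has response below $2$ to $\xx^-$, and every $\uu$ filter has response in
$(D_t,D_t+2)$ to both $\xx^+$ and $\xx^-$. A lucky filter has response in
$(A_t,A_t+1)$ to $\xx^+$. All filters other than the lucky ones have
$|a_t|<|b_t|$, so they respond equally to $\xx^+$ and $\xx^-$. Therefore
\begin{gather}
-D_t-2<F_t(\xx^-)<2-D_t,\label{eq:neg}\\
F_t(\xx^+)>\rho A_t-D_t-2,\label{eq:pos}\\
F_t(\xx^+)-F_t(\xx^-)<\rho A_t+1.\label{eq:diff}
\end{gather}

The counter $D$ can increase only if $\beta_t=1$, which by Eq.~\ref{eq:neg}
requires $D_t<L+2$. So $D_t<L+3$ for all $t$. The counter $A$ can increase only if
$\alpha_t=1$, which by Eq.~\ref{eq:pos} requires $\rho A_t<(\gamma+1)L+5$. So
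$A_t<K+1$ for all $t$. It follows that for all $t$,
\[
\sum_{r<t}(\alpha_r+\beta_r)=2A_t+D_t<2K+L+5\le3K.
\]
Thus fewer than $3K$ iterations have positive loss. The weights stop moving once
the loss is zero, so $\ell(W_T)=0$. This means that $F_T(\xx^-)\le-L$ and
$F_T(\xx^+)\ge\gamma L$. Now Eq.~\ref{eq:neg} gives $D_T>L-2$, and
Eq.~\ref{eq:diff} gives $\rho A_T>(\gamma+1)L-1$.
\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the second event of Lemma~\ref{lem:init}. Since $\rho\ge\frac14$,
$\gamma\ge8$ and $L\ge41$,
\[
3K\le12(\gamma+1)L+60\le14(\gamma+1)L=7(\gamma+1)/\ceta\le T.
\]
So Proposition~\ref{prop:conv} applies, and $W_T$ is a global minimum.

\emph{Positive class.} A positive $\xx$ contains $\pp_i$ for some $i\in\{1,3\}$.
The $\ww$ filters indexed by $W_0^+(i)$ have response above $A_T$ to it, and every
$\uu$ filter has response below $D_T+2$. Since responses are nonnegative and
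$\rho_i\ge\rho/8$,
\[
F_T(\xx)>\rho_iA_T-D_T-2>\frac{9L-1}{8}-(L+5)=\frac{L-41}{8}\ge0.
\]

\emph{Negative class.} A negative $\xx$ contains $\pp_i$ for some $i\in\{2,4\}$,
and contains neither $\pp_1$ nor $\pp_3$. Every $\ww$ filter has response at most
$|b_T|<2$ to it, and the $\uu$ filters indexed by $U_0^-(i)$ have response above
$D_T$. Hence
\[
F_T(\xx)<2-\rho_iD_T<2-\frac{L-2}{4}<0.
\]

\emph{Clustering.} For $j\in W_0^+(i)$, Lemma~\ref{lem:dynamics} gives
$\ww_T^{(j)}=\eta(|a_T|\pp_i+b_T\pp_2)$, where $|b_T|<1$ and
$|a_T|>A_T\ge\rho A_T>\gamma L$. Its angle with $\pp_i$ is
$\arctan(|b_T|/|a_T|)<1/(\gamma L)=2\ceta/\gamma$. Likewise, for $j\in U_0^-(i)$
we have $\uu_T^{(j)}=\eta(a_T\pp_1+|b_T|\pp_i)$, where $|a_T|<1$ and
$|b_T|>D_T>L-2$. Its angle with $\pp_i$ is below $1/(L-2)\le3/(2L)=3\ceta$.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}

Condition on a small initialization, which has probability at least $1-c$ by
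Lemma~\ref{lem:init}. The filters remain independent, and the law of each is still
invariant under negating a coordinate and under swapping the two coordinates. So
$\rho>0$ has probability $\frac34$. The smaller event that $\rho_1,\dots,\rho_4$
are all positive has probability $\frac18\cdot\frac12=\frac1{16}$. Hence, with
conditional probability $\frac34-\frac1{16}=\frac{33}{48}$, we have $\rho>0$ and
$\rho_i=0$ for some $i$.

In this event gradient descent stops at a global minimum $W_T$, by
Proposition~\ref{prop:conv}. We apply Lemma~\ref{lem:dynamics} in two cases.
\begin{enumerate}
\item Suppose $i\in\{2,4\}$, and let $P_{\xx}=\{i\}$. Every $\uu$ filter has a
negative inner product with $\pp_i$. So $N_{W_T}(\xx)\ge0$, although $\xx$ is
negative.
\item Suppose $i\in\{1,3\}$, and let $P_{\xx}=\{i,2,4\}$. Every lucky filter has a
negative inner product with $\pp_i$, and every other filter has $|a_T|<|b_T|$.
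Thus each filter has response $|b_T|$ to $\xx$. So
$N_{W_T}(\xx)=N_{W_T}(\xx^-)\le-1$, although $\xx$ is positive.\qed
\end{enumerate}

\section{Proof of Theorem \ref{thm:gap}}

A sample of size $2m$ is diverse with probability $(p_+p_-)^m$, independently of
the initialization. For $k\ge120$ and $m=1$, Theorem~\ref{thm:main} gives zero
test error with probability at least $p_+p_-(1-6e^{-8})\ge1-\delta$. For $k=2$,
Theorem~\ref{thm:small} gives test error at least $p^*>\epsilon$ with probability
at least $(p_+p_-)^m(1-c)\frac{33}{48}$. This exceeds $\delta$ whenever $2m$ is
smaller than the stated bound.\qed

\end{document}
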